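# INFORMATION THEORY AND THE NECESSITY OF LOCAL ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider i.i.d. sampling from a $k$-parameter family assumed only to be identifiable and continuous in total variation. We prove that if some estimator sequence has Kullback–Leibler risk at most $(k/2+o(1))/n$ at every parameter value, then the family is locally asymptotically normal, in suitable local coordinates, along a sequence of centers converging to any prescribed point. Conversely, local asymptotic normality along all sequences in a compact set yields an estimator with this risk on that set, with no tail condition. For translation-invariant families, efficiency and local asymptotic normality are equivalent in the interior of the parameter set. For a location family on the line, they hold exactly when the squared modulus of the Fourier transform of the root density lies in the domain of attraction of the normal law.

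*Key words and phrases.* Efficiency, local asymptotic normality, Kullback–Leibler loss, data compression, topological degree.

## 1. Introduction

Two facts about a smooth $k$-parameter model are usually presented as cause and effect. The model is locally asymptotically normal (LAN), and good estimators have Kullback–Leibler risk $k/(2n)$ to first order. This paper reverses the implication.

For a density estimator $\hat p_n$ based on an i.i.d. sample $X_1,\dots,X_n$ from $P_\theta$, write $\mathcal R_n(\theta)=\mathbb E_\theta D(p_\theta\|\hat p_n)$. The estimator need not take its values in the model.

**DEFINITION 1.** An estimator sequence is *efficient at* $\theta$ if
$$\limsup_{n\to\infty}n\mathcal R_n(\theta)\le k/2. \tag{1}$$

Barron and Hengartner (1998) discovered that $k/2$ is a lower bound for reasons unrelated to smoothness. Building on Rissanen (1986), they showed that root-$n$ estimability and a finiteness condition make the set of strict inequality in (1) Lebesgue null. This freed the theorem of Le Cam (1953) from its regularity conditions. Results on attaining the bound, such as those of Hartigan (1998), still assume a smooth model. One would like to know whether Gaussian local structure is merely a convenient route to $k/(2n)$ or is required for it.

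We show that it is required. Assume only that the model is continuous and identifiable, and suppose that an estimator is efficient everywhere. Then, for all large $n$, every open set of parameters contains a point at which the whole local experiment is close to the $k$-dimensional Gaussian shift. The conclusion is stable: a small excess over $k/2$ permits only a small departure from normality, uniformly over all models.

We also prove a converse without tail conditions. For translation-invariant models the two directions meet and give a necessary and sufficient condition for efficiency. For general models the necessary condition concerns suitably chosen centers. It cannot be asserted at every parameter value, as a simple example shows.

Section 2 states the main theorem and discusses earlier work. Section 3 contains the information-theoretic half of the proof and Section 4 the geometric half. The converse and the criterion for location families are in Section 5. Section 6 treats data compression. Three technical lemmas are deferred to the Appendix.

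## 2. Efficiency and local normality

The following assumption is in force throughout.

**ASSUMPTION A (Continuity and identifiability).** The set $\Theta$ is a closed ball in $\mathbb R^k$, and $\theta\mapsto P_\theta$ is one to one and continuous in total variation.

Such a family has densities $p_\theta$ with respect to a probability $\nu$ on the sample space $\mathbf X$. Put
$$s_\theta=2\sqrt{p_\theta}\in L^2(\nu),\qquad d(\theta,\eta)=\|s_\theta-s_\eta\|.$$
The metric $d$ induces the usual topology on $\Theta$. In a smooth model it agrees locally with the Fisher metric. Balls $B(\theta,r)$, Lipschitz constants and Hausdorff measures $\mathcal H^k$ on $\Theta$ refer to $d$. We have
$$\int\sqrt{p_\theta^np_\eta^n}=\Big(1-\frac{d^2(\theta,\eta)}8\Big)^n,\qquad \sup_E|P_\theta^n(E)-P_\eta^n(E)|\le\frac{\sqrt n\,d(\theta,\eta)}2. \tag{2}$$
The risk $\mathcal R_n(\theta)$ is the divergence between two laws on $\mathbf X^{n+1}$ that depend continuously on $\theta$. Hence it is lower semicontinuous.

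Assumption A is preserved by every homeomorphic change of parameter, so LAN must be allowed its own local coordinates.

**DEFINITION 2 (LAN).** The model is *LAN along* $(\theta_n)$ if there are maps $\tau_n:\mathbb R^k\to\Theta$ with $\tau_n(0)=\theta_n$, and statistics $T_n$ asymptotically $N(0,I)$ under $P_{\theta_n}^n$, with two properties. First, whenever $v_n\to v$,
$$\log\frac{dP^n_{\tau_n(v_n)}}{dP^n_{\theta_n}}=v\cdot T_n-\frac{|v|^2}2+o_P(1). \tag{3}$$
Second, the coordinates are exhaustive: if $d(\eta_n,\theta_n)=O(n^{-1/2})$, then $d(\eta_n,\tau_n(v_n))=o(n^{-1/2})$ for some bounded sequence $v_n$.

There is a geometric form of this property.

**DEFINITION 3 (Flatness).** Let $0<\delta<1$. The model is *$\delta$-flat at* $(\theta,r)$ if there is a linear isometry $J:\mathbb R^k\to L^2(\nu)$ such that:

- **(F1)** each point $s_\theta+Jv$ with $|v|\le r/\delta$ is within $\delta r$ of some $s_\eta$;
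- **(F2)** each $s_\eta$ with $d(\eta,\theta)\le r/\delta$ is within $\delta r$ of the plane $s_\theta+J\mathbb R^k$.

Distances determine inner products. Therefore, along sequences with $\delta\to0$, (F1) and (F2) depend only on the distances $d$: one recovers $J$ by orthonormalizing $k$ nearly orthogonal chords. We use this observation freely.

The model is LAN along $(\theta_n)$ if and only if it is $\delta_n$-flat at $(\theta_n,n^{-1/2})$ for some $\delta_n\to0$. Flatness gives (3) by Lemma 13. In the other direction, (3) makes the affinities in (2) converge to their Gaussian values. Thus $\sqrt n\,d(\tau_n(v_n),\tau_n(v_n'))\to|v-v'|$ whenever $v_n\to v$ and $v_n'\to v'$, and flatness follows.

**THEOREM 1.** *For every $k\ge1$ and $\delta\in(0,1)$ there is an $\varepsilon=\varepsilon(k,\delta)>0$ with the following property. Let a model satisfy Assumption A, and let $G\subset\Theta$ be open in $\mathbb R^k$. Suppose that some estimator sequence satisfies*
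$$\limsup_{n\to\infty}n\mathcal R_n(\theta)<k/2+\varepsilon$$
*on a nonmeager subset of $G$. Then, for every sufficiently large $n$, there is a $\theta_n\in G$ such that the model is $\delta$-flat at $(\theta_n,n^{-1/2})$.*

**COROLLARY 2.** *Under Assumption A, suppose that an estimator sequence is efficient at every $\theta$. Then each point of $\Theta$ is the limit of a sequence $(\theta_n)$ along which the model is LAN. Moreover, for $\theta$ outside a meager set, the model is LAN at the fixed center $\theta$ along a subsequence of sample sizes.*

**PROOF.** For the first claim, shrink $G$ and $\delta$ slowly with $n$. For the second, note that $\delta$-flatness at $(\theta,r)$ implies $4\delta$-flatness at $(\eta,r)$ when $d(\eta,\theta)<\delta r$. So, for each $l\ge2$, the set of $\theta$ at which the model is $(1/l)$-flat at some scale $n^{-1/2}$ with $n\ge l$ contains a dense open set. Intersect these sets. □

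**REMARK.** Exceptional points do occur. The family $N((\theta,|\theta|),I)$ is not LAN at its corner $\theta=0$, but a Hodges-type estimator is efficient at every $\theta$. We do not determine whether efficiency that is uniform in $\theta$ forces LAN at every interior point of a general model. Our proof gives no explicit value of $\varepsilon(k,\delta)$.

The classical converses run between different pairs of properties. Le Cam [see Le Cam (1986), Chapter 17] relates LAN at rate $\sqrt n$ to differentiability in quadratic mean. Hájek (1972) describes the estimators that attain the bound once LAN is given. Vovk (2009) surveys the history of superefficiency. We know of no earlier result deducing LAN from the value of a risk.

The closest geometric results are those of Bonk and Kleiner (2002) and of David and Le Donne (2020), the latter resting on Bate (2020). They find Euclidean structure in metric spaces whose size is no greater than their topological dimension requires. Such conditions do not give flatness at a prescribed scale: a rectifiable curve can zigzag everywhere at one scale. Reaching every large $n$, and obtaining (F2), requires the sharp information-theoretic argument of the next section.

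## 3. Propagation of flatness

We argue by contradiction, with a sequence of models indexed by $j$. The index is often suppressed. Unless otherwise indicated, constants $C$ depend only on $k$.

**DEFINITION 4.** An *efficient array* is a sequence $(K_j,R_j)$, where $K_j$ is a compact set of parameters of the $j$th model and $R_j\to0$, such that some estimator sequence for that model satisfies
$$n\mathcal R_n(\theta)\le k/2+\varepsilon_j\qquad(\theta\in K_j,\ n\ge n_j),$$
with $\varepsilon_j\to0$ and $n_jR_j^2\to0$.

The property survives passing to a subsequence and decreasing $R_j$. By Lemma 11, $K_j$ is doubling, with a constant depending only on $k$, at all radii below a threshold much larger than $R_j$.

We use two standard tools. The first is the chain rule, as in Barron and Hengartner (1998). If $n_j\le m\le n$, any law $Q^m$ on $\mathbf X^m$ can be continued by the estimators $\hat p_m,\dots,\hat p_{n-1}$ to a law $Q^n$ satisfying
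$$D(P_\theta^n\|Q^n)\le D(P_\theta^m\|Q^m)+\Big(\frac k2+\varepsilon_j\Big)\Big(\log\frac nm+\frac1m\Big),\qquad\theta\in K_j. \tag{4}$$
The second follows from the lower bound on mutual information in Theorem 1 of Haussler and Opper (1997). For any probability $\pi$ on a compact set $K$ and any $Q^n$,
$$\sup_{\theta\in K}D(P_\theta^n\|Q^n)\ge-\log\sup_{\theta\in K}\int e^{-nd^2(\theta,\eta)/8}\,\pi(d\eta). \tag{5}$$

**LEMMA 3.** *In an efficient array, for each fixed $t\in(0,1)$ and all large $j$, every ball of radius $3R_j$ in $K_j$ can be covered by $Ct^{-k}$ balls of radius $tR_j$.*

**PROOF.** Take $m=\lceil R^{-2}\rceil$ and $n=\lceil(tR)^{-2}\rceil$. Lemma 12 and (4) give a $Q^n$ with $D(P_\theta^n\|Q^n)\le C+k\log(1/t)$ on the ball. Let $\pi$ be uniform on a maximal $tR$-separated subset of the ball, with $N$ points. By doubling, the integral in (5) is at most $C/N$. Hence $N\le Ct^{-k}$. □

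Suppose that (F1) holds at $(x_j,R_j)$, with $x_j\in K_j$ and $\delta_j\to0$. Lemma 13 then supplies a bounded score function $g=g_j$ and a coordinate $u(\theta)=\mathbb E_\theta g$. The next result shows that a nearly planar set on which $u$ is nearly onto produces flatness at much finer scales.

**PROPOSITION 4.** *In the situation just described, for an efficient array, let $r_j/R_j\to0$ and $\varepsilon_j\log(R_j/r_j)\to0$. Suppose that $Z_j\subset K_j$ satisfies:*

1. *all $s_\theta$, $\theta\in Z_j$, are within $o(R_j)$ of the disc $\{s_{x_j}+J_jv:|v|\le R_j\}$;*
2. *for $w$ uniform on $\{|w|\le R_j\}$, $\operatorname{dist}(w,u(Z_j))/r_j\to0$ in probability.*

*Then there are $\theta_j\in Z_j$ and $\delta_j'\to0$ such that the submodel $K_j$ is $\delta_j'$-flat at $(\theta_j,r_j)$. Moreover, each point of $K_j\cap B(\theta_j,r_j/\delta_j')$ is within $\delta'_jr_j$ of $Z_j$.*

**PROOF.** Let $Z^+$ be the $\sqrt{rR}$-neighborhood of $Z$ in $K$. It also satisfies condition 1. Write $\omega$ for the volume of the unit ball of $\mathbb R^k$ and $\phi$ for the $N(0,I)$ density.

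*Step 1: a code with the sharp constant.* Fix a large $L$. Put $L'=L+\sqrt L$, $m=\lceil L^2/R^2\rceil$ and $T=m^{-1/2}\sum_{i\le m}g(X_i)$. Define a local version of the code of Shtarkov (1987) by
$$dQ_0=c^{-1}e^{|T|^2/2}\,\mathbf 1\{|T|<L'\}\,dP_x^m.$$
By Lemma 13(c), the normalizing constant $c$ tends to $(2\pi)^{-k/2}\omega L'^k$. Let $M$ be the mixture of Lemma 12 centered at $x$, and set $Q^m=(1-1/L)Q_0+M/L$.

Take any sequence $\theta\in Z^+$ and put $\xi=\log(dP_\theta^m/dQ^m)$. Along a subsequence, $T$ converges in law under $P_\theta^m$ to $N(y,I)$, with $|y|\le L$. On $\{|T|<L'\}$, Lemma 13(c) gives
$$\xi\le\log c-\tfrac12|T-y|^2-\log(1-1/L)+o_P(1).$$
The complementary event has limiting probability at most $k/L$. Lemma 12 gives $\mathbb E_\theta\xi_+^2\le C\log^2L$. Thus $\xi_+$ is uniformly integrable, and the complementary event contributes at most $CL^{-1/2}\log L$ to the limiting expectation. It follows that
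$$\limsup_j\sup_{\theta\in Z^+}D(P_\theta^m\|Q^m)\le\log(\omega L^k)-\frac k2\log(2\pi e)+o_{L\to\infty}(1).$$

Now put $n=\lceil r^{-2}\rceil$ and $V=\omega(R\sqrt n)^k$. Continue the code by (4), and let $L\to\infty$ slowly with $j$. We obtain a law $Q=Q^n$ with
$$\sup_{\theta\in Z^+}D(P_\theta^n\|Q)\le\log V-\frac k2\log(2\pi e)+o(1). \tag{6}$$

*Step 2: an exponential family built from the code.* From now on let $T=n^{-1/2}\sum_{i\le n}g(X_i)$ and $v(\theta)=\sqrt n\,u(\theta)$. For $v\in\mathbb R^k$, define
$$W(v)=V\,\mathbb E_Q\phi(T-v),\qquad dQ_v=\frac{\phi(T-v)}{\mathbb E_Q\phi(T-v)}\,dQ.$$
Then $\int W=V$, and
$$D(P_\theta^n\|Q_v)=D(P_\theta^n\|Q)+\frac k2\log(2\pi)+\frac12\mathbb E_\theta|T-v|^2+\log\frac{W(v)}V.$$
By Lemma 13(a), $\mathbb E_\theta|T-v(\theta)|^2=k+o(1)$ uniformly on $Z^+$. Together with (6), this yields
$$0\le D(P_\theta^n\|Q_{v(\theta)})\le\log W(v(\theta))+o(1),\qquad\text{uniformly on }Z^+. \tag{7}$$

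*Step 3: $W$ is nearly one.* Let $y$ be uniform on the centered ball of volume $V$. For fixed $v$ we have $\mathbb E\,W(y+v)\le1$. The function $v\mapsto e^{|v|^2/2}W(y+v)$ is nonnegative and convex. So its supremum and Lipschitz constant on a fixed ball are bounded by a multiple of its integral over a larger ball. These quantities are therefore bounded in probability.

Since $V\to\infty$, condition 2 shows that $y+v$ is within $o_P(1)$ of $v(Z)$ for each fixed $v$. By (7), $W(y+v)\ge1-o_P(1)$. As its mean is at most one, $W(y+v)\to1$ in probability. The Lipschitz bound makes the convergence locally uniform in $v$.

We can thus choose nonrandom points $y_j$ such that, on balls about $y_j$ whose radii tend to infinity, $W\to1$ uniformly and $v(Z)$ is $o(1)$-dense.

*Step 4: distances.* Completing the square gives
$$\int\sqrt{dQ_v\,dQ_{v'}}=e^{-|v-v'|^2/8}\,\frac{W((v+v')/2)}{\sqrt{W(v)W(v')}}.$$
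Let $\theta,\eta\in Z^+$ have $v(\theta)-y_j$ and $v(\eta)-y_j$ bounded. By (7), $P_\theta^n$ and $P_\eta^n$ are within $o(1)$ of $Q_{v(\theta)}$ and $Q_{v(\eta)}$ in Hellinger distance. Comparing affinities and using (2), we get
$$\sqrt n\,d(\theta,\eta)=|v(\theta)-v(\eta)|+o(1). \tag{8}$$

Choose $\theta_j\in Z$ with $v(\theta_j)-y_j\to0$. Any $\eta\in K$ within $O(r)$ of $\theta_j$ belongs to $Z^+$, and $v(\eta)-y_j$ is bounded by Lemma 13(b). So (8) applies to all such points. Together with the density of $v(Z)$, it shows that $v-y_j$ is an asymptotic isometry from the rescaled neighborhoods of $\theta_j$ onto asymptotically dense subsets of Euclidean balls. This is flatness. Finally, choose $\eta'\in Z$ with $v(\eta')-v(\eta)\to0$. Then (8) gives $d(\eta,\eta')=o(r)$. □

## 4. A flat piece with odd degree

To use Proposition 4 at a prescribed scale, we need a nearly planar set whose coordinate map is onto. Closeness to a plane does not ensure this, since the set might have many holes at the finer scale. Brouwer degree will ensure it.

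Every closed Euclidean ball $K\subset\Theta$ carries a map $f^0:K\to\mathbb R^k$ that is 1-Lipschitz for $d$, does not vanish on $\partial K$, and has degree one at $0$. To obtain it, approximate the centered identity map uniformly by a $d$-Lipschitz map and rescale.

**LEMMA 5.** *Let $(K_j,R_j)$ be an efficient array of Euclidean balls, and suppose that $\min_{\partial K_j}|f_j^0|/R_j\to\infty$. There is a $c=c(k)>0$ such that, for large $j$, one can find a point $z_j\in K_j$, an open set $U_j\subset\operatorname{int}K_j\cap B(z_j,2R_j)$ and a $C$-Lipschitz map $f_j:K_j\to\mathbb R^k$ with*
$$|f_j-f_j^0|\le CR_j,\qquad|f_j|\ge cR_j\ \text{ on }\partial U_j,\qquad\deg(f_j,U_j,0)\ \text{ odd}.$$

**PROOF.** We use a random partition and the local lemma, a device applied to doubling spaces by Gupta, Krauthgamer and Lee (2003).

Take a maximal $R$-separated subset of $K$. For each of its points $z$, independently, choose $t_z$ uniform on $[R,2R]$ and $a_z$ uniform on the ball of radius $R$ in $\mathbb R^k$. Put
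$$f(\theta)=f^0(\theta)+\sum_za_z\min\{1,(3-d(\theta,z)/R)_+\}.$$
By doubling, $f$ is $C$-Lipschitz and $|f-f^0|\le CR$.

Let $E_z$ be the event that $|f(\theta)|\le cR$ for some $\theta$ with $d(\theta,z)=t_z$. By Lemma 3, the closed ball $B(z,2R)$ has a $2cR$-net of at most $Cc^{-k}$ of its own points. On $E_z$, some net point $y$ satisfies
$$|d(y,z)-t_z|\le2cR,\qquad|f(y)|\le CcR.$$
The coefficient of $a_z$ in $f(y)$ is one. So, for each $y$, this has probability at most $Cc^{k+1}$. Hence $\mathbb P(E_z)\le Cc$.

Each $E_z$ is independent of the family of events centered more than $10R$ away, and at most $C$ centers are nearer. For small $c$, the local lemma of Erdős and Lovász (1975) gives a realization in which no $E_z$ occurs.

Order the open balls $B(z,t_z)$, which cover $K$. From each, remove the closures of its predecessors and $\partial K$. The resulting disjoint open sets contain all zeros of $f$, and $|f|\ge cR$ on their boundaries. Their degrees sum to $\deg(f,\operatorname{int}K,0)=1$, so one degree is odd. □

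The next lemma adapts the slicing proof of rectifiability for currents and flat chains; see White (1999), Ambrosio and Kirchheim (2000) and Jerrard and Soner (2002). We include the proof because we need to keep track of the degree.

Let $Y$ be a compact subset of a Hilbert space $H$, let $f:Y\to\mathbb R^k$ be Lipschitz, and let $\mathbb D=\{|w|<c\}$. A *degree* assigns a value $\iota(O,w)\in\mathbb Z/2$ to each $w\in\mathbb D$ and each open $O\subset H$ whose boundary misses $f^{-1}(w)$, subject to three rules:

- $\iota(H,w)=1$.
- $\iota(O,w)=\sum_l\iota(O_l,w)$ when finitely many disjoint such sets $O_l\subset O$ cover $O\cap f^{-1}(w)$. In particular, the value is zero if this intersection is empty.
- $\iota(O,\cdot)$ is constant along paths in $\mathbb D$ that avoid $f(Y\cap\partial O)$.

**LEMMA 6.** *Suppose that $\mathcal H^k(Y)<\infty$ and that a degree exists. Then there are a set $A\subset\frac12\mathbb D$ of positive outer Lebesgue measure, a Lipschitz map $\Gamma:A\to Y$ and a $t_0>0$ such that*
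$$f(\Gamma(w))=w,\qquad\iota(B(\Gamma(w),t),w)=1\qquad(w\in A,\ 0<t<t_0).$$

**PROOF.** Here constants may depend on the Lipschitz constant of $f$. We use Eilenberg's inequality [Federer (1969), 2.10.25]. For a Lipschitz map $F$ from $E\subset Y$ to a Euclidean space or sphere of dimension $l\le k$, it states that
$$\int^*\mathcal H^{k-l}(F^{-1}(z))\,dz\le C(\operatorname{Lip}F)^l\,\mathcal H^k(E).$$
Let $\mu$ be the image of $\mathcal H^k|_Y$ under $f$, and put $\mathsf m(w)=1+\sup_tt^{-k}\mu(B(w,t))$. For almost every $w\in\frac12\mathbb D$, the fiber $f^{-1}(w)$ is finite and $\mathsf m(w)<\infty$. We consider only such $w$. By additivity, the fiber contains a point $\Gamma(w)$ whose small neighborhoods have degree one.

We claim that any two such points $w,w'$, at distance $\rho$, are joined by a path $\gamma$ in $\mathbb D$ with
$$\mathcal H^1(f^{-1}(\gamma))<\lambda:=C\rho\,(\mathsf m(w)+\mathsf m(w')). \tag{9}$$
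For $k=1$, take the segment. For $k\ge2$, apply Eilenberg's inequality to $(f-w)/|f-w|$ on $\{t/2<|f-w|\le t\}$, and sum over $t=\rho,\rho/2,\dots$. This gives
$$\int^*_{S^{k-1}}\mathcal H^1\big(f^{-1}([w,w+\rho e])\big)\,de\le C\rho\,\mathsf m(w).$$
The same holds at $w'$. Choose $z$ uniformly from the ball of radius $\rho/4$ about $(w+w')/2$. Its directions from $w$ and from $w'$ have bounded densities. By Markov's inequality, some path $[w,z]\cup[z,w']$ satisfies (9).

By (9), some sphere about $\Gamma(w)$ of radius $t<\lambda$ misses $f^{-1}(\gamma)$. Suppose that $\Gamma(w)$ is the only point of its fiber within distance $\lambda$. Then the corresponding ball has degree one at $w$, hence also at $w'$. It therefore contains a point of $f^{-1}(w')$.

Split the points $w$ into countably many sets, on each of which the following hold for some $t_0>0$:

- $\mathsf m$ is bounded;
- no other point of the fiber lies within $3t_0$ of $\Gamma(w)$;
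- the points $\Gamma(w)$ are within $t_0$ of one another;
- $\lambda<t_0$ for all pairs $w,w'$.

For two points of one such set, the point of $f^{-1}(w')$ just found is within $2t_0$ of $\Gamma(w')$, so it equals $\Gamma(w')$. Thus $\|\Gamma(w)-\Gamma(w')\|\le\lambda$, and $\Gamma$ is Lipschitz on that set. One of the sets has positive outer measure. □

**PROPOSITION 7.** *Under the hypotheses of Lemma 5, let $r_j/R_j\to0$. Along a subsequence there are scales $R_j'\le R_j$ with $r_j/R_j'\to0$, points $x_j\in K_j$ and open sets $O_j\subset U_j$ such that:*

1. *(F1) holds at $(x_j,R_j')$ with $\delta_j\to0$;*
2. *all $s_\theta$, $\theta\in\overline{O_j}$, are within $o(R_j')$ of the disc $\{s_{x_j}+J_jv:|v|\le R_j'\}$;*
3. *the map $\theta\mapsto J_j^*(s_\theta-s_{x_j})$ has modulus $(1+o(1))R_j'$ on $\partial O_j$ and has odd degree on $O_j$ at $0$.*

**PROOF.** *Step 1: a limit set.* Let
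$$S_j=\{(s_\theta-s_{z_j})/R_j:\theta\in K_j,\ d(\theta,z_j)\le3R_j\}.$$
These sets have $2^{-l}$-nets whose sizes are bounded independently of $j$. Applying the Gram–Schmidt process to the nets in order, we may place all the $S_j$ isometrically in one compact subset of $\ell^2$. We identify parameters with their images.

Along a subsequence, $S_j$ converges in Hausdorff distance to a compact set $Y$. We may also assume that Lipschitz extensions of $f_j/R_j$ converge uniformly on the common compact set to a Lipschitz map $f$, which we extend to $\ell^2$. Lemma 3 gives $\mathcal H^k(Y)<\infty$.

Suppose that $|w|<c$ and that $\partial O$ misses $Y\cap f^{-1}(w)$. By compactness, the Brouwer degree $\deg(f,U_j\cap O,w)$ is defined for large $j$. Let $\iota(O,w)$ be the limit of its parity along a fixed free ultrafilter. Lemma 5 gives the first rule for a degree. The other two follow from compactness and the corresponding properties of Brouwer degree.

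Apply Lemma 6. Extend $\Gamma$ to a Lipschitz map on $\mathbb R^k$ by Kirszbraun's theorem. A Lipschitz map into a Hilbert space is differentiable almost everywhere. So we can choose $w_0\in A$ that is both a point of outer density one of $A$ and a point of differentiability. The derivative $\dot\Gamma$ is injective, because $f\circ\Gamma$ is the identity on $A$.

Put $y_0=\Gamma(w_0)$. Since $U_j\subset B(0,2)$ and small balls about $y_0$ have degree one, $\|y_0\|\le2$. Let $\mathcal V=y_0+\dot\Gamma\mathbb R^k$, and let $\Pi$ be the orthogonal projection onto $\dot\Gamma\mathbb R^k$. As $t\to0$, the set $\Gamma(A)$ comes within $o(t)$ of every point of $\mathcal V\cap B(y_0,t)$, and
$$f(y)=w_0+\dot\Gamma^{-1}(y-y_0)+o(\|y-y_0\|),\qquad y\in\mathcal V. \tag{10}$$

*Step 2: excluding points off the plane.* Take $t_i\to0$, and choose $j_i\to\infty$ so that $S_{j_i}$ is within $t_i^2$ of $Y$. Then $(K_{j_i},t_iR_{j_i})$ is an efficient array. It satisfies (F1), with $\delta_i\to0$, at a point within $t_i^2$ of $y_0$.

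Let $\lambda_i\to0$ so slowly that $\varepsilon_{j_i}\log(1/\lambda_i)\to0$ and that all the errors $o(t_i)$ just described are $o(\lambda_it_i)$. We require the same of the rescaled error in Lemma 13(b). Choose $Z_i\subset S_{j_i}$ within Hausdorff distance $o(\lambda_it_i)$ of the disc $\mathcal V\cap B(y_0,t_i)$. Proposition 4 applies with fine scale $\lambda_it_iR_{j_i}$.

It yields points of $Z_i$ around which $S_{j_i}$, and hence $Y$, stays within $o(\lambda_it_i)$ of $\mathcal V$, out to any fixed multiple of $\lambda_it_i$. Move these points by $o(\lambda_it_i)$ to points of $\Gamma(A)$, and use (10).

We conclude that, for every $\delta>0$, there are $w\in A$ and arbitrarily small $t$ with the following properties. In $B(\Gamma(w),t/\delta)$, each point of $Y$ is within $\delta t$ of $\mathcal V$, each point of $\mathcal V$ is within $\delta t$ of $Y$, and
$$\big|f(y)-w-\dot\Gamma^{-1}\Pi(y-\Gamma(w))\big|\le\delta t,\qquad y\in Y. \tag{11}$$

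*Step 3: the degree of the projection.* Fix a small $\delta$ and such a pair $(w,t)$. Take $t<t_0$ so small that $|f|\le3c/4$ on the closure of $O=B(\Gamma(w),t)$. For large $j$, this closure misses $\partial U_j$, and the properties in Step 2 hold for $S_j$ with $2\delta$ in place of $\delta$.

On $\partial(U_j\cap O)\subset S_j\cap\partial O$ we then have
$$(1-3\delta)t\le\|\Pi(y-\Gamma(w))\|\le t.$$
By (11), the linear homotopy between $f-w$ and $\dot\Gamma^{-1}\Pi(\cdot-\Gamma(w))$ does not vanish there if $\delta$ is small. Since $\iota(O,w)=1$, the projection has odd degree on $U_j\cap O$ for infinitely many $j$.

Now let $\delta\to0$. For each $\delta$, choose one such $j$ so large that $tR_j/r_j>1/\delta$. Take $R_j'=tR_j$ and $O_j=U_j\cap O$, and let $x_j$ be a point of $S_j$ nearest to $\Gamma(w)$. □

**PROOF OF THEOREM 1.** Suppose that the theorem fails for some $k$ and $\delta$. For each $j$ there are then a model, an open set $G_j$ and an estimator sequence satisfying the hypothesis with $\varepsilon_j=1/j$. For infinitely many $n$, this model is $\delta$-flat at scale $n^{-1/2}$ at no point of $G_j$.

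The sets
$$\{\theta:n\mathcal R_n(\theta)\le k/2+\varepsilon_j\text{ for all }n\ge m\},\qquad m\ge1,$$
are closed, and their union is nonmeager in $G_j$. So one of them, with index $n_j$, contains a closed Euclidean ball $K_j\subset G_j$.

Choose $f_j^0$ on $K_j$, and put $c_j=\min_{\partial K_j}|f_j^0|$. The compact set $K_j'=\{|f_j^0|\le c_j/2\}$ has positive $d$-distance $c_j'$ from the parameters outside $K_j$. Choose one of the exceptional sample sizes $n$ so large that $r_j=n^{-1/2}$ and $R_j=jr_j$ satisfy
$$R_j\le j^{-1}\min\{1,c_j,c_j',n_j^{-1/2}\}.$$
Then $(K_j,R_j)$ is an efficient array satisfying the hypotheses of Lemma 5, and $\varepsilon_j\log(R_j/r_j)\to0$.

Apply Proposition 7. The coordinate $u$ associated with $(x_j,R_j')$ is continuous. By Lemma 13(b), it is within $o(R_j')$ of the projection in that proposition. Since the degree is odd, $u(O_j)$ contains the centered ball of radius $(1-o(1))R_j'$. Thus Proposition 4 applies, with $Z_j=\overline{O_j}$ and scales $R_j'$ and $r_j$. For large $j$ in the subsequence, $K_j$ is $\delta$-flat at $(\theta_j,r_j)$ for some $\theta_j\in\overline{U_j}$.

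The set $U_j$ contains a zero of $f_j$, so $|f_j^0(\theta_j)|\le CR_j$ and $\theta_j\in K_j'$. Since $r_j/\delta<c_j'$, the full model is also $\delta$-flat at $(\theta_j,r_j)$. This contradicts the choice of $n$. □

## 5. The converse and translation-invariant models

LAN controls Hellinger distances, while Kullback–Leibler divergences between members of the model may all be infinite. Nevertheless, no further condition is needed when the estimator may leave the model.

**THEOREM 8.** *Under Assumption A, let $K\subset\Theta$ be compact, and suppose that the model is LAN along every sequence in $K$. Then some estimator sequence satisfies*
$$\limsup_{n\to\infty}\sup_{\theta\in K}n\mathcal R_n(\theta)\le k/2.$$

**PROOF.** There is a sequence $\delta_m\to0$ such that the model is $\delta_m$-flat at $(\theta,m^{-1/2})$ for all $\theta\in K$. Consequently $K$ is doubling: use flatness at small radii and compactness at the others.

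For such a set, Le Cam (1973) and Birgé (2006) provide estimators $\tilde\theta_\ell$, based on $\ell$ observations and taking finitely many values in $K$, with
$$\sup_\ell\sup_{\theta\in K}\mathbb E_\theta\,\ell\,d^2(\theta,\tilde\theta_\ell)<\infty.$$
Fix a small $\gamma>0$. Divide the sample into blocks of sizes $\ell=\lfloor\gamma n\rfloor$, $m=n-2\ell$ and $\ell$.

Compute $x=\tilde\theta_\ell$ from the first block. Put $r=m^{-1/2}$, take $J$ and $g$ at $(x,r)$, and compute $T=m^{-1/2}\sum g(X_i)$ from the second block. If $|T|\le1/\delta_m$, choose $\hat\theta$ measurably from a finite set so that
$$\|s_{\hat\theta}-s_x-rJT\|\le2\delta_mr.$$
Otherwise put $\hat\theta=x$. For the third block use the code
$$Q=(1-\gamma^2)P_{\hat\theta}^\ell+\gamma^2M,$$
where $M$ is the mixture of Lemma 12 for $K$, $x$ and $\ell$.

Let the true parameter run through any sequence in $K$. By (F2), $s_\theta=s_x+rJv+o_P(r)$ with $v$ bounded in probability. Apply Lemma 13(c) conditionally to the second and third blocks. It shows that $\log(dP_\theta^\ell/dP_{\hat\theta}^\ell)$ converges in law to
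$$\tfrac12\tau|N|^2+\sqrt\tau\,N\cdot N',\qquad\tau=\frac\gamma{1-2\gamma},$$
where $N$ and $N'$ are independent $N(0,I)$ vectors. The positive part of $\log(dP_\theta^\ell/dQ)$ is bounded in $L^2$, by Lemma 12 and the moment bound for $x$. Hence
$$\limsup_n\sup_{\theta\in K}\mathbb E_\theta D(P_\theta^\ell\|Q)\le k\tau/2-\log(1-\gamma^2).$$

Let $\hat p_n$ be the average of the $\ell$ successive predictive densities of $Q$. By convexity and the chain rule, as in Lemma 6 of Barron and Hengartner (1998), its risk is at most $\mathbb E_\theta D(P_\theta^\ell\|Q)/\ell$. Therefore
$$\limsup_n\sup_Kn\mathcal R_n\le\frac k{2(1-2\gamma)}-\frac{\log(1-\gamma^2)}\gamma.$$
Let $\gamma\to0$ slowly with $n$. □

Call the model *translation invariant* if $d(\theta,\eta)=\psi(\theta-\eta)$ for some function $\psi$. This includes every location family on $\mathbb R^k$, restricted to a ball of parameters. Every such family satisfies Assumption A, whatever its density.

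**THEOREM 9.** *For a translation-invariant model satisfying Assumption A, the following are equivalent.*

1. *Some estimator sequence is efficient on a nonmeager set.*
2. *The model is LAN at some, equivalently every, interior point.*
3. *For each compact $K\subset\operatorname{int}\Theta$, some estimator sequence satisfies $\limsup_n\sup_Kn\mathcal R_n\le k/2$.*

*When $k=1$, these conditions hold if and only if $\psi$ is regularly varying at zero with index one.*

*For a location family $p(x-\theta)$ on the line, let $\sigma$ be the probability measure with density proportional to $|\widehat{\sqrt p}(\xi)|^2$. The conditions then hold if and only if $\sigma$ is in the domain of attraction of the normal law, that is,*
$$t\longmapsto\int_{|\xi|\le t}\xi^2\,\sigma(d\xi)\quad\text{is slowly varying at infinity.} \tag{12}$$

**PROOF.** Small $d$-balls of equal radius, centered in a compact subset of the interior, are translates of one another and are isometric. So LAN along one sequence in such a set implies LAN along every sequence in every such set. Now Theorem 1 shows that 1 implies 2, and Theorem 8 shows that 2 implies 3. Clearly 3 implies 1.

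Let $k=1$ and assume LAN. As $h\to0$, the neighborhood of an interior point, rescaled by $\psi(h)$, converges to a line. Translation by $h$ induces, along subsequences, an isometry of this line that moves every point by distance one. Such an isometry is a shift. Hence $\psi(lh)/\psi(h)\to l$ for positive integers $l$, and then for positive rationals.

In particular, $\psi(h/2)\le\frac23\psi(h)$ for small $h$. Subadditivity, continuity and binary expansion give
$$\sup_{0\le\lambda\le2^{-i}}\psi(\lambda h)\le C(2/3)^i\psi(h).$$
This extends the limit to every positive real multiplier, so $\psi$ is regularly varying with index one.

Conversely, assume regular variation and choose $b_n\downarrow0$ with $\psi(b_n)=n^{-1/2}$. By the uniform convergence theorem and Potter's bounds [Bingham, Goldie and Teugels (1987), Section 1.5], $\sqrt n\,\psi(b_nv)\to|v|$ locally uniformly, and $\psi(h)=O(n^{-1/2})$ forces $h=O(b_n)$. This is flatness.

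For a location family, Plancherel's identity shows that $1-\psi^2/8$ is the characteristic function of the symmetric law $\sigma$. Regular variation of $\psi^2$ with index two is equivalent to attraction to the normal law, and hence to (12); see Feller (1971), Section XVII.5. □

**EXAMPLE.** Finite Fisher information corresponds to a finite second moment of $\sigma$, and it is not necessary. For the triangular density, $\psi^2(h)$ is asymptotic to a constant times $h^2\log(1/|h|)$, so the risk $1/(2n)$ is attained. That families of this kind are LAN is classical [Ibragimov and Hasminskii (1981)]. Theorem 9 shows that, among all densities on the line, (12) marks the exact boundary for efficiency.

## 6. An implication for data compression

Smooth models admit codes with redundancy $(k/2)\log n+O(1)$ [Clarke and Barron (1990)]. This fact also has a converse, in which an ordinary Fisher information appears. Its geometric part is essentially the theorem of David and Le Donne (2020). Lemma 6 lets us avoid the lower density hypothesis in their statement.

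**THEOREM 10.** *Under Assumption A, let $G\subset\Theta$ be open in $\mathbb R^k$. Suppose that some sequence of codes satisfies*
$$\limsup_n\big[D(P_\theta^n\|Q^n)-\tfrac k2\log n\big]<\infty$$
*on a nonmeager subset of $G$. Then there are a compact set $A\subset\mathbb R^k$ of positive measure and a continuous injection $w\mapsto\theta(w)$ of $A$ into $G$ such that $\{P_{\theta(w)}:w\in A\}$ is differentiable in quadratic mean relative to $A$, with nonsingular Fisher information, at almost every $w\in A$.*

**PROOF.** By lower semicontinuity and the category argument used above, there is a closed Euclidean ball $K\subset G$ on which the bracket is uniformly bounded above for large $n$.

Suppose that $\mathcal H^k(K)>b>0$. Frostman's lemma for compact metric spaces [Mattila (1995), Theorem 8.17] gives a probability $\pi$ on $K$ with $\pi(B(\theta,r))\le Cr^k/b$ for all $\theta$ and all small $r$. By (5),
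$$\liminf_n\Big[\sup_{\theta\in K}D(P_\theta^n\|Q^n)-\frac k2\log n\Big]\ge\log b-C. \tag{13}$$
Hence $\mathcal H^k(K)<\infty$.

Apply Lemma 6 to $Y=\{s_\theta:\theta\in K\}$ and $f=f^0$, using Brouwer degree modulo two. Extend $\Gamma$ to the closure of $A$, and write $\Gamma(w)=s_{\theta(w)}$. At almost every point of this closure, the set has density one and $\Gamma$ has an injective derivative. Since root densities are nonnegative and all directions are approached from within the set, the derivative vanishes where $p_{\theta(w)}=0$. This is the asserted differentiability. □

**REMARK.** The Lipschitz map $f^0$ covers a neighborhood of zero, so $\mathcal H^k(K)>0$ for every Euclidean ball $K$. By (13), the chain rule and Lemmas 11 and 12, strict inequality in (1) can therefore hold only on a meager set. This variant of the Barron–Hengartner bound confirms that $k/2$ is the right benchmark under Assumption A.

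**EXAMPLE.** Efficient compression in the first-order sense does not imply efficient estimation. Let $b_j=2^{2^j}$ and $a_j=2^j/b_j$. For $|\theta|\le1$, let one observation be a sequence of independent unit-variance normal variables with mean vector
$$\big(\theta,\ (a_j\cos b_j\theta,\ a_j\sin b_j\theta)_{j\ge1}\big).$$
The model is translation invariant. As $h\to0$,
$$\psi^2(h)\sim2D(P_\theta\|P_{\theta+h})=h^2+4\sum_ja_j^2\sin^2(b_jh/2)=O(h^2\log^2|h|).$$
By Lemma 12 of Barron and Hengartner (1998), the uniform mixture has redundancy at most $\frac12\log n+\log\log n+O(1)$. On the other hand, for $h_j=\pi/b_j$,
$$\frac{\psi^2(2h_j)}{\psi^2(h_j)}\longrightarrow\frac{4\pi^2}{\pi^2+12}\ne4.$$
By Theorem 9, every estimator sequence fails to be efficient outside a meager set.

## APPENDIX: TECHNICAL LEMMAS

A set is *$\Lambda$-doubling at radius $r$* if none of its balls of radius $r$ contains more than $\Lambda$ points at mutual distances exceeding $r/2$. Each such ball is then covered by $\Lambda$ balls of radius $r/2$. If $K$ is $\Lambda$-doubling at all radii up to $r_0$, then $K\cap B(x,r_0)$, for $x\in K$, is $\Lambda$-doubling at all radii. This is how Lemma 12 is applied in Section 3.

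**LEMMA 11.** *Suppose that $n\mathcal R_n\le k/2+1$ on $K$ for all $n\ge n_0$. Then $K$ is $\Lambda$-doubling at all radii $r\le1/(10\sqrt{n_0})$, where $\Lambda$ depends only on $k$.*

**PROOF.** Let $\theta_1,\dots,\theta_N\in K\cap B(x,r)$ be more than $r/2$ apart, and write $P_i=P_{\theta_i}$. Put
$$m=\lfloor(10r)^{-2}\rfloor,\qquad n=\lceil32r^{-2}\log(20N)\rceil.$$
By (2), the pairwise affinities at sample size $n$ are at most $1/(20N)$. So the disjoint maximum likelihood decision regions $E_i$ satisfy $P_i^n(E_i)\ge19/20$.

Also by (2), the measure $P_i^m\wedge P_x^m$ has mass at least $19/20$. Normalize it and take its product with $P_i^{n-m}$. The resulting law $P_i'$ satisfies $P_i'\le\frac{20}{19}P_i^n$, and hence $P_i'(E_i)\ge18/19$.

Let $Q$ be $P_x^m$ continued by the estimators. Conditional divergences are nonnegative, so the chain rule gives
$$D(P_i'\|Q)\le\log\frac{20}{19}+\frac{20}{19}\sum_{l=m}^{n-1}\mathcal R_l(\theta_i)\le C(1+\log\log(20N)).$$
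For some $i$ we have $Q(E_i)\le1/N$. For that $i$, the divergence is at least $\frac{18}{19}\log N-\log2$. This bounds $N$. □

**LEMMA 12.** *Let $S\subset\Theta$ be $\Lambda$-doubling at all radii, let $x\in S$, and let $m\ge1$. There is a probability $M$ on $\mathbf X^m$ such that*
$$\mathbb E_\theta\Big(\log\frac{dP_\theta^m}{dM}\Big)_+^2\le C_\Lambda\big[1+\log(1+\sqrt m\,d(\theta,x))\big]^2,\qquad\theta\in S.$$

**PROOF.** For integers $i,l\ge1$, cover $S\cap B(x,2^i/\sqrt m)$ by at most $\Lambda^{i+l}$ balls of radius $2^{-l}/\sqrt m$ with centers $y\in S$. Give each $P_y^m$ weight $(2\Lambda)^{-i-l}$. The total weight is at most one; give any remainder to $P_x^m$.

For $\theta\in S$, take the least $i$ whose ball contains $\theta$. For each $l$, let $y$ be a corresponding center near $\theta$. By (2), $P_\theta^m(p_\theta^m>2p_y^m)\le2^{-l}$. Consequently,
$$P_\theta^m\Big(\log\frac{dP_\theta^m}{dM}>\log2+(i+l)\log(2\Lambda)\Big)\le2^{-l}.$$
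Integrating this tail bound proves the lemma. □

The last lemma is a triangular-array form of Le Cam's argument deriving LAN from the nonnegativity of root densities.

**LEMMA 13.** *Consider a sequence of models, points $x$ and scales $r\to0$ at which (F1) holds with $\delta\to0$. There are functions $g:\mathbf X\to\mathbb R^k$, determined by $(x,r,\delta,J)$, with $\mathbb E_xg=0$ and $r\sup|g|\to0$. With $u(\theta)=\mathbb E_\theta g$, the following hold uniformly for $\theta,\eta$ within $O(r)$ of $x$.*

*(a) $\operatorname{Cov}_\theta(g)\to I$.*

*(b) $u(\theta)=J^*(s_\theta-s_x)+o(r)$ and $|u(\theta)-u(\eta)|\le Cd(\theta,\eta)$.*

*(c) Suppose that $s_\theta=s_x+rJv+o(r)$ and $mr^2\to\tau\in(0,\infty)$. Put $T=m^{-1/2}\sum_{i\le m}g(X_i)$. Under both $P_x^m$ and $P_\theta^m$,*
$$\log\frac{dP_\theta^m}{dP_x^m}=\sqrt\tau\,v\cdot T-\frac\tau2|v|^2+o_P(1).$$
*Moreover, $T$ is asymptotically $N(0,I)$ under $P_x^m$, and so is $T-\sqrt\tau\,v$ under $P_\theta^m$.*

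**PROOF.** Write $a=\sqrt{p_x}$, and let $e$ be the image under $J$ of a coordinate vector. By (F1), both functions $2a\pm(r/\delta)e$ are within $\delta r$ of nonnegative functions. Thus
$$\big\|((r/\delta)|e|-2a)_+\big\|\le2\delta r,\qquad\text{and so}\qquad\big\|e\,\mathbf 1\{r|e|>4\delta a\}\big\|\le4\delta^2.$$
Also $\|2a+re\|=2+O(\delta r)$, which gives $\langle a,e\rangle\to0$.

Define the corresponding coordinate of $g$ by centering $(e/a)\mathbf 1\{r|e|\le4\delta a\}$ under $P_x$, with $0/0=0$. Then $r\sup|g|\to0$, and $ga$ converges coordinatewise in norm to the functions $e$.

For $d(\theta,x)=O(r)$ we have $\|g(\sqrt{p_\theta}-a)\|\to0$. Hence $\mathbb E_\theta gg^{\mathsf T}\to I$. The identity
$$u(\theta)=\int ga\,(s_\theta-s_x)\,d\nu+\int g\,(\sqrt{p_\theta}-a)^2\,d\nu$$
gives the first part of (b), and then (a). The Cauchy–Schwarz inequality gives the second part of (b).

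For (c), Lindeberg's theorem applies to $T$ because $\sup|g|=o(\sqrt m)$. Put $W_i=2(\sqrt{p_\theta/p_x}-1)(X_i)$. Under $P_x$,
$$\mathbb E(W_i-r\,v\cdot g(X_i))^2=o(r^2),\qquad\mathbb EW_i=-\tfrac14d^2(\theta,x).$$
It follows that, in probability,
$$\sum W_i=\sqrt\tau\,v\cdot T-\tfrac14\tau|v|^2+o_P(1),\qquad\sum W_i^2=\tau|v|^2+o_P(1),\qquad\max|W_i|\to0.$$
Expanding $2\sum\log(1+W_i/2)$ proves the formula under $P_x^m$. The statements under $P_\theta^m$ follow from Le Cam's first and third lemmas. □
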